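\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}

\title{Bounded Dishonesty in Minimal Peer Prediction Mechanisms\\ with No Knowledge of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal single-task peer prediction mechanism that does not know the agents' beliefs cannot make all of them truthful. The dishonesty limit of Radanovic and Faltings counts the reports that have to be sacrificed, and was stated to be $\Theta(\log n)$ for $n$ agents. We show that it is bounded in $n$, and we determine it. When agents are paid round by round, as in the original setting, the limit is $\Theta(\min\{n,\log(1/\gamma)\})$, where $\gamma$ is the radius of the region of parameters for which the peer truth serum is truthful. The mechanism that attains it knows neither $\gamma$ nor the noise rate $\epsilon$. When payments may wait for all reports, one lying agent is enough. With $m$ signal values, the limit over all belief models is then exactly $(1-\epsilon)(1-1/m)$ for every $n\ge3$, and it is exactly $(1-\epsilon)/m$ when the belief model is fixed and $n$ grows.
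\end{abstract}

\section{Introduction}

Surveys, reviews and crowdsourced measurements collect information that nobody can check. \emph{Peer prediction} rewards such information by comparing each report with the reports of other agents. To make honesty a strict equilibrium, the comparison has to be matched to what agents believe about each other, and mechanisms differ in how they come by these beliefs.

One kind of mechanism is given the beliefs, or a sufficiently tight description of them \citep{MRZ,FW}. It can then be \emph{minimal}: each agent submits only a signal value. A second kind asks for predictions as well as signals \citep{Prelec,WP,ZC,SY}. A third kind uses many similar tasks \citep{DG,Kamble,Kong20}; see \citet{Kong26} for sharp bounds on their number. With one task, minimal reports and unknown beliefs, strict truthfulness is impossible \citep{RF13,ZC}.

It is natural to ask how much truthfulness remains possible. \citet{JF} and \citet{FJR} obtain accurate aggregates from agents who are not all honest and who learn from a published statistic. \citet{RF18}, below RF, made the question quantitative. Their \emph{dishonesty limit} is the least expected number of dishonest reports over all minimal mechanisms with limited knowledge and all their equilibria. Their mechanism AdaPTS is given a granularity $\gamma$ and runs a bandit algorithm on a grid of about $\gamma^{-(m-1)}$ payment rules. Their main theorem states that the limit is $\Theta(\log n)$. We know of no later improvement of either bound.

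\textbf{Contributions.} We replace $\Theta(\log n)$ by matching upper and lower bounds that stay bounded as $n$ grows. In particular, the $\Omega(\log n)$ bound of RF does not hold under their definition.
\begin{itemize}
\item For mechanisms that pay round by round, the limit is $\Theta(\min\{n,\log(1/\gamma)\})$ (Theorem~\ref{thm:online}). The upper bound uses the $1$-peer payments of AdaPTS and needs no knowledge of $\gamma$. The lower bound allows any number of peers.
\item If payments may be deferred, the limit with no knowledge of beliefs equals $(1-\epsilon)(1-1/m)$ for every $n\ge3$ (Theorem~\ref{thm:exact}). All agents but the last are truthful.
\item For a fixed unknown belief model and large $n$, a deterministic simultaneous mechanism has a strict equilibrium in which one agent misreports one signal value. The resulting constant $(1-\epsilon)/m$ is optimal (Theorem~\ref{thm:large}).
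\end{itemize}
We also identify a restricted problem in which the logarithm is necessary. Proofs of the lemmas and propositions are in the attachment.

\section{Formal Setting}

We use the model of RF. There are $n$ agents and a state $\omega$, drawn from a prior on a real interval. Given $\omega$, the \emph{signals} $X_1,\dots,X_n\in\{0,\dots,m-1\}$, $m\ge2$, are independent with $\Pr(X_i=x|\omega)=q_x>0$. Thus $q_x$ is a random variable, and the posterior about a peer's signal is
\[
\Pr(y|x)=\E[q_xq_y]/\E[q_x].
\]
Signals are \emph{stochastically relevant}: $\Pr(\cdot|x)\ne\Pr(\cdot|y)$ for $x\ne y$. The prior and the map $\omega\mapsto q$ form a \emph{belief model} $B$, and $\cB$ is the set of all belief models.

Independently of everything else, each agent is \emph{rational} with probability $\beta=1-\epsilon\in(0,1]$. Otherwise her report $Y_i$ is uniformly random. A report is \emph{dishonest} if the agent is rational and $Y_i\ne X_i$. Agents know $B$ and $\epsilon$.

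A \emph{minimal mechanism} has a private random seed, independent of the state, the signals and the noise. Agents arrive in order and each submits one value in $\{0,\dots,m-1\}$. Before any agent, the mechanism may make a public announcement that depends on the seed and on earlier reports. Agent $i$ sees her signal and the history $H_i$ of announcements. Payments are bounded measurable functions of the seed and the reports. As in RF, a mechanism may hold an estimate $\hat\epsilon$ with $\E[\hat\epsilon]=\epsilon$, over which agents average; we take it to be a bounded part of the seed. Only one of our mechanisms needs to be given such an estimate, and the lower bounds in our three theorems hold even if $\epsilon$ is known.

A mechanism is \emph{online} if agents arrive in \emph{rounds} of $k\ge2$, with $k$ dividing $n$, announcements are made only between rounds, and the payments of a round do not depend on later reports. The mechanisms considered by RF are online. Unless they are called absolute, constants may depend on $m$, $k$ and $\epsilon$.

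\textbf{Solution concept.} A \emph{rule} is a map from signals to reports, and the truthful rule is the identity. A strategy measurably assigns a rule to every history. A profile is a \emph{strict equilibrium} if, for every agent, every signal and almost every history, the prescribed report is the unique maximizer of her conditional expected payment. Agents take into account whatever the announcements reveal about $\omega$. Strictness is essential, since constant payments make honesty a weak equilibrium.

\section{Our Approach}

Like RF, we start from the \emph{peer truth serum} (PTS) with a noise correction. For a fully mixed distribution $P$, it pays
\begin{equation}\label{eq:pts}
\tau_P(x,y)=\frac{\one_{x=y}-\hat\epsilon/m}{P(x)}
\end{equation}
for report $x$ against peer report $y$. If an agent believes that a rational peer's report has distribution $\nu$, then reporting $y$ earns her $\beta\nu(y)/P(y)$ in expectation. Two consequences follow. First, for every $P$ and every value $a$, it is a strict equilibrium for all agents to report $a$. Second, honesty is a strict equilibrium exactly when $P$ is \emph{informative}:
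\begin{equation}\label{eq:inf}
\frac{\Pr(x|x)}{P(x)}>\frac{\Pr(y|x)}{P(y)}\qquad\text{for all }y\ne x.
\end{equation}

The agents know which $P$ are informative. It is a classical idea that a designer can extract what agents commonly know by making them coordinate \citep{Maskin}. Here the only channel is the noisy reports themselves, and each use of it costs lies. Sending a description of $P$ just once is not enough. With $L$ reports, the error probability is $e^{-\Theta(L)}$, and an error affects all later agents, which leads back to $L\approx\log n$.

\subsection{Steering by the Order of Reports}

Take two consecutive rounds, and let $Y$ and $Y'$ be their first reports. Define the \emph{sign} of the pair by
\[
W=\one_{Y=1}-\one_{Y'=1}\quad\text{if this is nonzero},
\]
and let $W$ be a fresh fair $\pm1$ coin otherwise. If both rounds are truthful, $W$ is a fair coin in every state, by the symmetry argument of \citet{vN}. If rational agents report $1$ in the first round and $0$ in the second, $W$ has mean $\beta$. In the opposite order it has mean $-\beta$. We call these two behaviors \emph{sending} $+1$ and $-1$.

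The sign thus detects untruthful play without knowledge of $q$ or $\epsilon$, and lets the agents indicate a direction. Its distribution never depends on $\omega$, so acting on it does not disturb the beliefs of later agents.

We read signs with a sequential test in the style of \citet{Robbins}. A \emph{test} observes the signs $W_1,W_2,\dots$ of successive disjoint pairs of rounds. With $S_t=W_1+\dots+W_t$, it stops at the first $t$ such that
\[
|S_t|\ge b_t=\sqrt{2t\ln(8t(t+1))},
\]
and outputs $\sgn S_t$.

\subsection{Mechanism: Walking PTS (WalkPTS)}

For $\ell=1,2,\dots$ in turn, list the fully mixed distributions whose entries are multiples of $2^{-\ell}$. Call the resulting sequence $P_1,P_2,\dots$. Regard the positive integers as a binary tree in which $v$ has children $2v$ and $2v+1$. The mechanism walks on this tree and corrects errors by backtracking, as in the noisy search of \citet{FRPU}. An agent's peer is the next agent of her round in cyclic order.

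\begin{enumerate}
\item In the first round, pay $1$ for agreeing with the peer and $0$ otherwise. Let $\hat\epsilon$ be $m/(m-1)$ times the fraction of nonzero reports, and do not announce it. Set $v=1$.
\item \emph{Visit} $v$: pay by \eqref{eq:pts} with $P=P_v$, and run two tests, one after the other. Announce each sign when its pair of rounds is complete.
\item If both tests stop, move to $2v+1$ on outputs $(+1,+1)$, to $2v$ on $(+1,-1)$, and to $\max\{1,\lfloor v/2\rfloor\}$ otherwise. Return to step 2.
\end{enumerate}
The mechanism runs until no agents are left. It is online and uses only $m$ and $k$.

\subsection{Mechanism: Betting by the Last Agent (LastBet)}

If payments can wait, early agents need not be told a truthful payment rule. It is enough that their payment is truthful in expectation. Under a common prior, one prediction can serve to score many agents \citep[footnote 22]{Lehmann}. A minimal mechanism cannot ask for a prediction, but it can offer a bet at a random price, as in \citet{BDM} and \citet{Baillon}. We show that one such bet gives an unbiased estimate of an entire truthful payment table.

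For an $m\times m$ matrix $G$ with row sums $G_x$, let
\begin{equation}\label{eq:F}
F_{xy}(G)=\Bigl(\prod_{u\ne x}G_u^2\Bigr)\Bigl(2G_xG_{xy}-\sum_wG_{xw}^2\Bigr).
\end{equation}
This is the quadratic scoring rule with its denominators cleared. It is a homogeneous polynomial of degree $2m$. Apply to each of its monomials the polarization identity
\[
t_1\cdots t_D=\frac1{2^DD!}\sum_{e\in\{\pm1\}^D}e_1\cdots e_D\,(e_1t_1+\dots+e_Dt_D)^D .
\]
This gives linear forms $\phi_1,\dots,\phi_K$ and numbers $c^\alpha_{xy}$, depending only on $m$, such that
\begin{equation}\label{eq:polar}
F_{xy}(G)=\sum_{\alpha=1}^Kc^\alpha_{xy}\,\phi_\alpha(G)^{2m}.
\end{equation}
We scale the forms so that their coefficients lie in $[-1,1]$. Let $n\ge3$.

\begin{enumerate}
\item Collect $Y_1,\dots,Y_{n-1}$ without any announcement. Put $\hat G_{xy}=(\one_{Y_1=x}-\hat\epsilon/m)\one_{Y_2=y}$.
\item Draw, independently and uniformly, an index $\alpha\le K$, a price $\theta\in[-1,1]$ and an ordered pair $(a,b)$ of distinct signal values. Announce them and collect $Y_n$.
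\item Pay agent $n$ the amount $\phi_\alpha(\hat G)-\theta$ if $Y_n=a$, zero if $Y_n=b$, and $-1$ otherwise.
\item Give each agent $i<n$ a fixed peer $i'<n$, $i'\ne i$, and pay her
\[
c^\alpha_{Y_iY_{i'}}\Bigl(1-\hat\epsilon+2m\,\theta^{2m-1}(\one_{Y_n=a}-\one_{Y_n=b})\Bigr).
\]
\end{enumerate}

\subsection{Mechanism: A Single Volunteer (Volunteer)}

In a large population, the identity of the liar can carry the message. Fix an enumeration $(z_j,Q_j,Q'_j)_{j\ge4}$ of all triples that consist of a signal value and two $m\times m$ tables with rational entries in $[-1,1]$. Put $Q'_1=Q'_2=Q'_3=0$. For each agent $i$, fix two distinct agents $i',i''\in\{1,2,3\}\setminus\{i\}$. The mechanism makes no announcements and pays agent $i$
\begin{equation}\label{eq:vol}
\sum_{4\le j\le n,\ j\ne i}\bigl(\one_{Y_{i''}=z_j}-\one_{Y_j=z_j}\bigr)\,Q_j(Y_i,Y_{i'})+\frac1n\,Q'_i(Y_i,Y_{i'}).
\end{equation}
When agents $j$ and $i''$ are truthful, the $j$th term has mean zero. An agent $j$ who avoids the report $z_j$ therefore switches on the table $Q_j$ for everybody else, although the mechanism cannot tell who she is.

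\section{Analysis}

We first make the notions of granularity and dishonesty limit precise. We then give one counting lemma from which the lower bounds of all three theorems follow, and state the guarantees of the three mechanisms.

\subsection{Existence of an Informative Distribution}

The knowledge given to AdaPTS is a lower bound on the size of the informative region.

\begin{definition}
The class $\cB_\gamma$ consists of the belief models for which there is a distribution $P^\circ$ such that every vector $P$ with $\sum_xP(x)=1$ and $\|P-P^\circ\|_\infty<\gamma$ is fully mixed and informative.
\end{definition}

Necessarily $\gamma\le\min_xP^\circ(x)\le1/m$. Let $B^z$ be the model obtained from $B$ by replacing the prior with the posterior after one signal $z$. The first claim below is Proposition~1 of RF. Our short proof uses the square-root rule of \citet{Kamble}.

\begin{lemma}\label{lem:inf}
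Every belief model $B$ belongs to $\cB_\gamma$ for some $\gamma>0$. Moreover, $B^z$ is stochastically relevant for every $z$.
\end{lemma}

\subsection{Dishonesty Limit}

We restate Definition~2 of RF with the belief model made explicit.

\begin{definition}
Let $d(\cM,B)$ be the infimum, over the strict equilibria of $\cM$ under $B$, of the expected number of dishonest reports; it is $\infty$ if there is no strict equilibrium. The \emph{dishonesty limit} of a class $\mathcal C\subseteq\cB$ is
\[
DL(n,\mathcal C)=\inf_{\cM}\ \sup_{B\in\mathcal C}\ d(\cM,B),
\]
where $\cM$ ranges over minimal mechanisms for $n$ agents. We write $DL_{\rm on}$ when $\cM$ ranges over online mechanisms.
\end{definition}

\subsection{A Family of Conflicting Belief Models}

Fix an integer $J\ge3$, and put $\delta=1/J$ and
\[
r_x=1+\delta\Bigl(\frac{2x}{m-1}-1\Bigr).
\]
Split the state interval into two halves, called states $0$ and $1$. Let $q_x=1/m$ in state $0$ and $q_x=r_x/m$ in state $1$. For $j=1,\dots,J$, the model $B_j$ gives state $1$ the prior odds $o_j=e^{3\delta j}$.

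\begin{lemma}\label{lem:family}
The models $B_1,\dots,B_J$ belong to $\cB_\gamma$ whenever $\gamma\le1/(160m^3J^2)$.
\end{lemma}

Say that agent $i$ is \emph{settled at} $N\ge i$ if no announcement is made between her report and that of agent $N$, and her payment does not depend on reports after $Y_N$. Agent $n$ is always settled at $n$. In an online mechanism, every agent is settled at the end of her round. Given a profile, the history $H_i$ then determines the \emph{list} of rules used by the other agents among $1,\dots,N$.

\begin{lemma}\label{lem:count}
Fix a mechanism and, for each $j$, a strict equilibrium under $B_j$, with induced probability $\Pr_j$. Let agent $i$ be settled at $N$, and let $\cL$ be any set of lists. Then
\[
\sum_{j=1}^J{\Pr}_j\bigl(\text{the rule of $i$ is not constant and the list is in }\cL\bigr)\le2(m-1)|\cL|.
\]
\end{lemma}

In words, an agent can use her signal under many of the models only if the other agents behave differently under them.

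\subsection{Equilibria of the Mechanisms}

\begin{lemma}\label{lem:test}
Let the signs in a test be independent with a common mean. If the mean is $0$, the test stops with probability at most $1/4$. If it is $\pm\beta$, the test outputs the wrong sign with probability at most $1/8$ and uses at most $C\beta^{-2}\ln(2/\beta)$ signs in expectation, where $C$ is absolute.
\end{lemma}

\begin{proposition}\label{prop:walk}
For every $B\in\cB_\gamma$ and every $n$, WalkPTS has a strict equilibrium with at most
\[
C'\,km\,\frac{\ln(2/\beta)}{\beta}\,\ln\frac1\gamma
\]
dishonest reports in expectation, where $C'$ is absolute. In it, agents are truthful whenever the current $P_v$ is informative.
\end{proposition}

\begin{proposition}\label{prop:bet}
For every $B\in\cB$ and every $n\ge3$, LastBet has a strict equilibrium in which agents $1,\dots,n-1$ are truthful. Its expected number of dishonest reports is $\beta(1-1/m)$.
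\end{proposition}

\begin{proposition}\label{prop:vol}
For every $B\in\cB$ and all $n\ge n_0(B,\epsilon)$, Volunteer has a strict equilibrium in which one agent misreports one signal value and all other agents are truthful. Its expected number of dishonest reports is $\beta\min_x\E[q_x]$.
\end{proposition}

\subsection{Main Results}

In the lower bounds we may assume that the mechanism has a strict equilibrium under each $B_j$, and we fix an arbitrary one. Given the state, $X_i$ is independent of $H_i$ and takes each value with probability between $(1-\delta)/m$ and $(1+\delta)/m$. Hence
\begin{equation}\label{eq:cost}
{\Pr}_j(Y_i\text{ is dishonest}\mid H_i)\ge
\begin{cases}
\beta\bigl(1-\frac{1+\delta}m\bigr)\ge\frac\beta3&\text{if the rule of $i$ is constant},\\[2pt]
\beta\,\frac{1-\delta}m&\text{if it is not the identity}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:online}
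There is $\gamma_0=\gamma_0(m,k)>0$ such that, uniformly in $n$ and in $\gamma\le\gamma_0$,
\[
DL_{\rm on}(n,\cB_\gamma)=\Theta\bigl(\min\{n,\log(1/\gamma)\}\bigr).
\]
WalkPTS attains this order without knowing $n$, $\gamma$ or $\epsilon$. For every $B\in\cB$, the quantity $d(\mathrm{WalkPTS},B)$ is bounded in $n$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:walk}, Lemma~\ref{lem:inf} and the fact that there are only $n$ reports.

For the lower bound, take $J=\lfloor(160m^3\gamma)^{-1/2}\rfloor$ and $t^*=\lfloor\ln J/(mk\ln m)\rfloor$. For small $\gamma$ we have $J\ge3$ and $t^*=\Theta(\log(1/\gamma))$. By Lemma~\ref{lem:family}, every $B_j$ is in $\cB_\gamma$. An agent in round $t\le t^*$ is settled at $kt$, and the number of all lists is $m^{m(kt-1)}\le J/m^m$. By Lemma~\ref{lem:count}, the probability that her rule is not constant is, on average over $j$, at most $2(m-1)/m^m\le1/2$. By \eqref{eq:cost}, her report is dishonest with average probability at least $\beta/6$. Summing over these agents, some $B_j$ has at least $(\beta/6)\min\{n,kt^*\}$ dishonest reports in expectation.
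\end{proof}

Theorem~\ref{thm:online} contradicts Lemma~3 of RF, and with it the lower half of their Theorem~3. Their argument appeals to the bandit lower bound of \citet{LR}. That bound needs a second instance in which the best arm gives the same feedback but is no longer best, and regret can be bounded when there is no such instance \citep{BPR,LM}. The dishonesty limit minimizes over equilibria, and in ours the signs are fair exactly when the agents are truthful.

\begin{theorem}\label{thm:exact}
For every $m\ge2$, $\epsilon\in[0,1)$ and $n\ge3$,
\[
DL(n,\cB)=(1-\epsilon)\Bigl(1-\frac1m\Bigr).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bet} is the upper bound. For the lower bound, apply Lemma~\ref{lem:count} to agent $n$ and the set of all lists. On average over $j$, her rule is constant with probability at least $1-m^{mn}/J$. By \eqref{eq:cost},
\[
\max_jd(\cM,B_j)\ge\Bigl(1-\frac{m^{mn}}J\Bigr)\,\beta\,\Bigl(1-\frac{1+1/J}m\Bigr).
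\]
Now let $J\to\infty$.
\end{proof}

The hard models in this proof depend on $n$. If the model is fixed first, the constant is smaller for $m\ge3$, and neither randomization nor $\hat\epsilon$ is needed.

\begin{theorem}\label{thm:large}
With $(\cM_n)$ ranging over all sequences of minimal mechanisms for $n$ agents,
\[
\min_{(\cM_n)}\ \sup_{B\in\cB}\ \limsup_{n\to\infty}\ d(\cM_n,B)=\frac{1-\epsilon}m .
\]
The minimum is attained by Volunteer, which is deterministic, makes no announcements and depends only on $m$ and $n$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:vol}, since $\min_x\E[q_x]\le1/m$. For the lower bound, fix $J>2m$. Apply Lemma~\ref{lem:count} to agent $n$ and the single list of identity rules. On average over $j$, all $n$ rules are the identity with probability at most $2(m-1)/J$. By \eqref{eq:cost}, for every $n$,
\[
\max_jd(\cM_n,B_j)\ge\frac\beta m\Bigl(1-\frac1J\Bigr)\Bigl(1-\frac{2(m-1)}J\Bigr)\ge\frac\beta m\Bigl(1-\frac{2m}J\Bigr).
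\]
The family is finite and does not depend on $n$, so one $B_j$ satisfies this bound for infinitely many $n$. Let $J\to\infty$.
\end{proof}

\textbf{Importance of the results.} The cost of not knowing the beliefs is governed by when the agents are paid. Paying round by round costs $\Theta(\log(1/\gamma))$ reports, whereas AdaPTS tries every point of a grid whose size is polynomial in $1/\gamma$. Paying at the end costs less than one report in expectation, so the impossibility theorem of \citet{RF13} stops applying as soon as a single agent is exempted. For aggregation, $d$ expected dishonest reports move the normalized histogram of reports by at most $2d/n$ in expected $\ell_1$ distance. The error due to strategic behavior therefore falls from $O(\log n/n)$ to $O(1/n)$.

\section{Additional Considerations}

We now remove the noise estimate from LastBet, and examine what happens when agents do not steer.

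\textbf{Allowing No Estimate of the Noise.} For $n\ge4$, announce a uniformly random value $a_0$ to the first agent and pay her $\one_{Y=a_0}$. Her unique best report is $a_0$. Then $\hat\epsilon=\frac m{m-1}\one_{Y\ne a_0}$ has mean $\epsilon$ and is independent of $a_0$, the state and the other agents. Run LastBet with this estimate on the remaining agents. The resulting mechanism knows only $m$ and $n$, and has $2\beta(1-1/m)<2$ expected dishonest reports under every belief model.

\textbf{Allowing Passive Agents.} RF analyze AdaPTS for what we call \emph{passive} agents. For each $P$ they use a fixed common rule, which is the identity if $P$ is informative and is not surjective otherwise. The task is then to select $P$ in each round from the earlier reports. As in a bandit analysis, we take this behavior as given and condition on the state. Whether the logarithm is needed now depends on knowledge of the noise.

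\begin{proposition}\label{prop:passive}
Let the agents be passive.
\begin{enumerate}
\item[(a)] Given $\epsilon$ and a finite set that contains an informative distribution, one can select $P$ so that, in every state, the expected number of dishonest reports is bounded in $n$.
\item[(b)] For $m=2$ there are two instances, each consisting of a belief model, a state, a noise rate and passive rules, such that any selection method that sees only the reports has $\Omega(\log n)$ expected dishonest reports on one of them.
\end{enumerate}
\end{proposition}

Part (b) is a form of the lower bound of RF that does hold. It restricts both the payments and the agents' behavior, and by part (a) it depends on the noise rate being unknown.

\section{Conclusion}

The dishonesty limit stays bounded as the population grows. It is $\Theta(\min\{n,\log(1/\gamma)\})$ for online mechanisms and an explicit constant below one in general. As the definition requires, these are statements about the best strict equilibrium. Our mechanisms can have other equilibria, WalkPTS and Volunteer ask for coordination, and the incentives in LastBet and Volunteer may be small compared with the range of the payments. It remains open how the limit changes when incentives must exceed a given cost of effort, and what its exact dependence on $m$ and $\epsilon$ is in the online case.

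\section*{ATTACHMENT: Bounded Dishonesty in Minimal Peer Prediction Mechanisms with No Knowledge of Beliefs}

\subsection{Proof of Lemma~\ref{lem:inf}}

\begin{proof}
Let $P^\circ(x)$ be proportional to $\sqrt{\E[q_x^2]}$, and put $\kappa_{xy}=\E[q_xq_y]/\sqrt{\E[q_x^2]\E[q_y^2]}$. For a fully mixed $P$, condition \eqref{eq:inf} is equivalent to
\begin{equation}\label{eq:kappa}
\frac{P(y)/P^\circ(y)}{P(x)/P^\circ(x)}>\kappa_{xy}\qquad\text{for all }x\ne y.
\end{equation}
If $q_x/q_y$ were almost surely constant, the signals $x$ and $y$ would give the same posterior. So the Cauchy--Schwarz inequality is strict and $\kappa_{xy}<1$. Hence \eqref{eq:kappa} holds at $P^\circ$ and in a neighborhood of it.

Conversely, if no ratio $q_x/q_y$ is almost surely constant, then $P^\circ$ is informative. This implies stochastic relevance, because $x$ can be recovered from its posterior as the unique maximizer of $\Pr(\cdot|x)/P^\circ(\cdot)$. Since $q_z>0$, the priors of $B$ and $B^z$ have the same null sets, and the second claim follows.
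\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}

\begin{proof}
Let $\pi$ be the prior probability of state $1$ in $B_j$. As $1\le o_j\le e^3$, we have $\pi(1-\pi)>1/23$. Also $|r_x-r_y|\ge2\delta/m$ for $x\ne y$, and $2/(3m)\le q_x\le4/(3m)$. Expanding the Gram determinant,
\[
1-\kappa_{xy}^2=\frac{\pi(1-\pi)(r_x-r_y)^2/m^4}{\E[q_x^2]\,\E[q_y^2]}\ge\frac1{23}\cdot\frac{4\delta^2}{m^2}\cdot\frac{81}{256}>\frac{\delta^2}{20m^2}.
\]
So $B_j$ is stochastically relevant, and $\kappa_{xy}<1-\delta^2/(40m^2)\le1-4m\gamma$. The distribution $P^\circ$ of the previous proof has all entries at least $1/(2m)$. If $\|P-P^\circ\|_\infty<\gamma$, every ratio $P(x)/P^\circ(x)$ is therefore within $2m\gamma<1$ of $1$. Thus $P$ is fully mixed, and the left side of \eqref{eq:kappa} is at least $(1-2m\gamma)/(1+2m\gamma)\ge1-4m\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
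It suffices to prove the bound $2(m-1)$ for a single list $L$. Write $H=H_i$, and let $\tau(y)$ be the payment of agent $i$ when she reports $y$. Since she is settled at $N$, her report does not affect any other report on which $\tau(y)$ depends.

Consider the auxiliary experiment in which the state is $s\in\{0,1\}$ and the other agents up to $N$ use the rules in $L$, whatever is announced. Denote its probability and expectation by $\Pr^s$ and $\E^s$. The measure
\[
\mu(A)={\Pr}^0(H\in A)+{\Pr}^1(H\in A)
\]
has total mass $2$. Let $g_s(h,y)$ be a density of the signed measure $A\mapsto\E^s[\tau(y)\one_{H\in A}]$ with respect to $\mu$. The models $B_j$ differ only in their priors, so none of these objects depends on $j$.

Let $D_j$ be the set of histories along which the $j$th equilibrium prescribes the list $L$. Run that equilibrium and the auxiliary experiment with the same state, seed, signals and noise. If $H\in D_j$ in either run, then induction over the agents shows that both runs have the same announcements and the same reports by the other agents up to $N$. Hence, for measurable $A\subseteq D_j$,
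\begin{equation}\label{eq:dom}
{\Pr}_j(H\in A)\le\mu(A).
\end{equation}
Given the state, $X_i$ is independent of $H$ and $\tau(y)$. So for the same sets $A$,
\[
\E_j\bigl[\tau(y)\one_{H\in A}\one_{X_i=x}\bigr]=\frac1{m(1+o_j)}\int_A\bigl(g_0(h,y)+o_jr_x\,g_1(h,y)\bigr)\,d\mu(h).
\]
By strictness, for $\Pr_j$-almost every $h\in D_j$, the report of agent $i$ on signal $x$ is the unique maximizer over $y$ of $g_0(h,y)+u\,g_1(h,y)$ at $u=o_jr_x$.

Let $C_j$ be the set of all $h$ for which two of the points $o_jr_x$ have unique and different maximizers. For fixed $h$, the function $u\mapsto\max_y(g_0(h,y)+u\,g_1(h,y))$ is a maximum of $m$ affine functions, so it has at most $m-1$ breakpoints. If $h\in C_j$, one of them lies in $[o_j(1-\delta),o_j(1+\delta)]$. These $J$ intervals are disjoint, because $(1+\delta)/(1-\delta)\le1+3\delta<e^{3\delta}$. So every $h$ belongs to at most $m-1$ of the sets $C_j$.

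Up to a null set, the $j$th event in the lemma implies $H\in C_j\cap D_j$. By \eqref{eq:dom}, the sum of the probabilities is at most $\sum_j\mu(C_j)\le2(m-1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
If the mean is nonnegative, Hoeffding's inequality gives
\[
\sum_{t\ge1}\Pr(S_t\le-b_t)\le\sum_{t\ge1}e^{-b_t^2/(2t)}=\sum_{t\ge1}\frac1{8t(t+1)}=\frac18.
\]
Together with symmetry, this proves both probability bounds.

Let the mean be $\beta$, and put $t_0=200\beta^{-2}\ln(2/\beta)$. Then $\ln(4t_0)\le11\ln(2/\beta)$, and $t/\ln(4t)$ is increasing for $t\ge1$. So $t\ge16\beta^{-2}\ln(4t)$ for all $t\ge t_0$, which gives $b_t^2\le4t\ln(4t)\le(\beta t/2)^2$. For such $t$, the test uses more than $t$ signs with probability at most $\Pr(S_t<\beta t/2)\le e^{-\beta^2t/8}$. The expected number of signs is thus at most $t_0+1+8/\beta^2$. The case of mean $-\beta$ is symmetric.
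\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}}

\begin{proof}
We consider an infinite sequence of agents. Truncating it after any round changes no incentive and can only remove dishonest reports.

\emph{The profile.} Call a node $v$ \emph{good} if $P_v$ is informative, and \emph{bad} otherwise. Let $D(v)$ be the tree distance from $v$ to the nearest good node. Put $\ell=\lceil\log_2(1/\gamma)\rceil$. The center $P^\circ$ in the definition of $\cB_\gamma$ can be rounded to multiples of $2^{-\ell}$, keeping the sum equal to one, with each entry changing by less than $2^{-\ell}\le\gamma$. The rounded distribution is informative, and its index is at most $\sum_{l\le\ell}2^{l(m-1)}\le2^{\ell(m-1)+1}$. Hence
\begin{equation}\label{eq:depth}
D(1)\le(m-1)\ell+1.
\end{equation}
For each bad node, fix a pair of outputs that leads to a neighbor with smaller $D$. Rational agents report $0$ in the first round and are truthful at good nodes. At a bad node, they send the first fixed output throughout the first test and the second throughout the second test. The node and the current test are determined by the announced signs, so this is a strategy profile.

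\emph{Incentives.} In the first round, reporting $0$ earns $\beta+\epsilon/m$ and any other report earns $\epsilon/m$. The estimate $\hat\epsilon$ depends only on the noise of that round, and its mean is $\epsilon$.

Given $\omega$, $\hat\epsilon$ and the earlier signs, the next sign has mean $0$, $\beta$ or $-\beta$, and the earlier signs alone determine which. So the sequence of signs is independent of $(\omega,\hat\epsilon)$. Given $\omega$, the signals and noise of the current round are independent of earlier rounds. An agent with signal $x$ therefore has, after any history, the posterior $\Pr(\cdot|x)$ about her peer's signal and the expectation $\epsilon$ for $\hat\epsilon$. At a good node, reporting $y$ earns $\beta\Pr(y|x)/P_v(y)$, which is uniquely maximized at $y=x$. At a bad node, the prescribed value $a$ earns $\beta/P_v(a)>0$ and every other value earns $0$. The profile is a strict equilibrium.

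\emph{Dishonest reports.} Conditionally on the history at its start, each test has independent signs with a common mean, so Lemma~\ref{lem:test} applies. A visit to a bad node ends almost surely. With probability at least $3/4$ both outputs are as intended and $D$ falls by one. Otherwise $D$ rises by at most one. Until a good node is reached, $D$ plus half the number of completed visits is thus a nonnegative supermartingale. Starting from $v$, the expected number of bad visits before the next good one is therefore at most $2D(v)$.

A visit to a good node ends with conditional probability at most $1/4$. The expected number of good visits that end is at most $\sum_{i\ge1}4^{-i}=1/3$, and each leads to a node with $D\le1$. So the expected total number of bad visits is at most $2D(1)+2/3$.

A bad visit has two tests, and each sign takes $2k$ agents. Whether an agent is rational is independent of whether she arrives during a bad visit. The expected number of dishonest reports is therefore at most
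\[
\beta k+\beta\cdot4k\cdot C\beta^{-2}\ln(2/\beta)\cdot\bigl(2D(1)+1\bigr).
\]
The claim follows from \eqref{eq:depth} and $\gamma\le1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bet}}

\begin{proof}
Let agents $1,\dots,n-1$ be truthful. For each signal $z$, define
\[
G^z_{xy}=\E[\hat G_{xy}\mid X_n=z]=\E[\beta q_x(\beta q_y+\epsilon/m)\mid X_n=z].
\]
These entries are positive and sum to $\beta$, so $|\phi_\alpha(G^z)|\le1$.

\emph{The last agent.} The announcement is independent of $\hat G$ and $X_n$. With signal $z$, agent $n$ expects $\phi_\alpha(G^z)-\theta$ from report $a$, zero from $b$ and $-1$ from any other report. Her unique best report is $a$ if $\theta<\phi_\alpha(G^z)$, and $b$ if $\theta>\phi_\alpha(G^z)$. Equality has probability zero. Let her play in this way. The pair $(a,b)$ is independent of $(X_n,\alpha,\theta)$, so her intended report is uniform and independent of $X_n$. Her report is dishonest with probability $\beta(1-1/m)$.

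\emph{The other agents.} For $u\in[-1,1]$ and $\theta$ uniform on $[-1,1]$, direct integration gives
\[
\E\bigl[1+2m\,\theta^{2m-1}\sgn(u-\theta)\bigr]=u^{2m}.
\]
Given $X_n=z$ and the announcement, $\one_{Y_n=a}-\one_{Y_n=b}$ has mean $\beta\sgn(\phi_\alpha(G^z)-\theta)$. Consequently, given $X_n=z$ and $\alpha$, the bracket in step 4 has mean $\beta\phi_\alpha(G^z)^{2m}$. Given $X_n$, the bracket and $\alpha$ are jointly independent of $(X_i,Y_{i'})$, and they do not depend on what agent $i$ reports.

Condition on $X_i=x$ and $X_n=z$. The report $Y_{i'}$ has the distribution
\[
p_x(y)=G^z_{xy}/G^z_x=\beta\,{\Pr}_{B^z}(y|x)+\epsilon/m .
\]
By Lemma~\ref{lem:inf}, the vectors $p_0,\dots,p_{m-1}$ are distinct. By \eqref{eq:polar} and \eqref{eq:F}, the report $x'$ earns
\[
\frac\beta K\sum_yp_x(y)F_{x'y}(G^z)=\frac\beta K\Bigl(\prod_u(G^z_u)^2\Bigr)\bigl(\|p_x\|_2^2-\|p_x-p_{x'}\|_2^2\bigr).
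\]
This is uniquely maximized at $x'=x$ for every $z$, and hence also after averaging over $z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vol}}

\begin{proof}
Say that a table $Q$ \emph{implements} a rule $\rho$ in a model if, for every $x$, the value $\rho(x)$ uniquely maximizes $\E[Q(\cdot,Y)\mid X=x]$, where $Y$ is the noisy report of a truthful peer. This property survives positive scaling and small perturbations. So a rule that is implemented by some table is implemented by a rational table with entries in $[-1,1]$.

Let $z$ minimize $\E[q_z]$. If $P$ is informative for a model, the table $(\one_{x=y}-\epsilon/m)/P(x)$ implements the identity in it. By Lemma~\ref{lem:inf}, we obtain a table $Q$ that implements the identity in $B^z$.

Next take the corresponding table for $B$, and replace row $z$ by zeros. Every other report has positive expected payment, so $z$ is never optimal, and each $x\ne z$ remains the unique best report on signal $x$. Break any tie on signal $z$ by adding a small constant to the row of one best report. The resulting table $Q'$ implements in $B$ a rule $\rho$ with $\rho(z)\ne z$ and $\rho(x)=x$ for $x\ne z$.

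We may take both tables rational with entries in $[-1,1]$, so that $(z,Q,Q')=(z_j,Q_j,Q'_j)$ for some $j\ge4$ that does not depend on $n$. For $n\ge j$, let agent $j$ use $\rho$ and let all others be truthful.

Consider the term with index $l$ in the sum \eqref{eq:vol} for agent $i$. The agents $i,i',i'',l$ are distinct, so their signals and reports are independent given $\omega$. Also, $i'$ and $i''$ are truthful. Given $\omega$, the factor $\one_{Y_{i''}=z_l}-\one_{Y_l=z_l}$ has mean $0$ if $l\ne j$, and mean $\beta q_z$ if $l=j$.

For agent $j$, the sum thus has mean zero whatever she reports. Her choice is governed by $Q'/n$, and $\rho$ is her unique best rule. For an agent $i\ne j$ with signal $x$ and report $x'$, the sum has mean
\[
\beta\,\E\bigl[q_z\,Q(x',Y_{i'})\mid X_i=x\bigr]=\beta\Pr(z|x)\;\E_{B^z}\bigl[Q(x',Y_{i'})\mid X_i=x\bigr].
\]
Here $x'=x$ beats every other report by at least some $\eta>0$ that does not depend on $i$, $x$ or $n$. The last term of \eqref{eq:vol} changes payoff differences by at most $2/n$. The profile is therefore a strict equilibrium when $n\ge j$ and $n>2/\eta$. A dishonest report occurs exactly when agent $j$ is rational and has signal $z$, which has probability $\beta\,\E[q_z]$.
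\end{proof}

\subsection{Proof of Proposition~\ref{prop:passive}}

\begin{proof}
(a) Visit the given distributions cyclically. During a visit, group the rounds into blocks of $m$, and let $Y^{(0)},\dots,Y^{(m-1)}$ be the first reports of the rounds of a block. Draw a sign with conditional mean
\[
\prod_x\bigl(\one_{Y^{(x)}=x}-\epsilon/m\bigr)\in[-1,1].
\]
Given the state, these signs are independent. Their mean is $0$ under a non-surjective rule and $\beta^m\prod_xq_x>0$ under the identity. End the visit at the first $t$ at which their sum satisfies $S_t<t^{2/3}$.

With mean $0$, Hoeffding's inequality bounds the expected number of blocks by $1+\sum_{t\ge1}e^{-t^{1/3}/2}<\infty$. With positive mean, the strong law of large numbers gives a constant $A$ such that, with positive probability, $S_t\ge t^{2/3}-A$ for all $t$. Choose an integer $N$ with $N-N^{2/3}\ge A$. With positive probability, the first $N$ signs are $+1$ and the remaining ones satisfy the event just described. Then $S_{N+t}\ge N^{2/3}+t^{2/3}\ge(N+t)^{2/3}$ for all $t$, and the visit never ends. So the number of cycles is dominated by a geometric random variable, and each cycle has a bounded conditional expected number of untruthful rounds.

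(b) In the first instance, $q_1$ is equally likely to be $1/4$ or $1/3$, its realized value is $1/4$, and $\epsilon=1/5$. In the second, $q_1$ is equally likely to be $2/3$ or $3/4$, its realized value is $3/4$, and $\epsilon=3/5$. In both, agents report $0$ when $P$ is not informative. For $m=2$, a distribution $P$ is informative exactly when $\Pr(1|0)<P(1)<\Pr(1|1)$. So no $P$ is informative in both instances.

Let $T=n/k$, and let $N$ count the rounds whose $P$ is not informative in the first instance. Primes refer to the second instance. In a round not counted by $N$, the reports are independent Bernoulli$(0.3)$ variables in both instances. In a counted round they are Bernoulli$(0.1)$ in the first, and Bernoulli$(0.3)$ or Bernoulli$(0.6)$ in the second, so the divergence per report is below $1$. By the chain rule, the Kullback--Leibler divergence between the two transcripts satisfies $\mathrm{KL}\le k\,\E[N]$.

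The Bretagnolle--Huber inequality \citep[Theorem 14.2]{LS} states that $\Pr(A)+\Pr'(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. Taking $A=\{N\ge T/2\}$ gives
\[
\E[N]+\E'[T-N]\ge\tfrac T4\,e^{-k\E[N]}.
\]
Either $\E[N]\ge\ln T/(2k)$, or the left side is at least $\sqrt T/4$. In both cases $\max\{\E[N],\E'[T-N]\}=\Omega(\log n)$. The expected numbers of dishonest reports in the two instances are at least $0.2\,k\,\E[N]$ and $0.3\,k\,\E'[T-N]$, respectively, which proves the claim.
\end{proof}

\end{document}
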